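# The Nyquist Limit of Multiple Model Reference Adaptive Control with Blending

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast a multiple model reference adaptive controller (MMRAC) with blending can identify its plant. The plant has $m$ inputs, the corner models satisfy the matching conditions and span a polytope of dimension $d>m$, and the reference is a finite sum of sinusoids of frequency at most $\Omega$. We consider small parameter errors that appear at an arbitrary time during steady tracking, measured in the Lyapunov norm of the adaptive law. For a given plant, reference, filter and normalization, on any horizon shorter than $T_\star=\pi(d-m)/(m\Omega)$ a fixed fraction of some such error survives, whatever the number of corner models, their location, and the adaptation gain. The time $T_\star$ is sharp for every pair $(d,m)$. For polytopes of full dimension and a controllable reference model, a single model gradient estimator with a suitable reference and tuned gains already reaches this limit. In contrast, the local exponential rate has no ceiling: for every periodic reference that identifies the plant, a constant gain tuned to the reference and the plant gives any prescribed rate.

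## I. Introduction

Blending, or second level adaptation, describes an uncertain plant as a convex combination of fixed models and estimates the weights online [2], [3]. Lovi, Fidan and Nielsen [1] developed it for non-square multivariable plants and an arbitrary number of corner models. Its main attraction is speed, and both [1] and [3] report simulations in which it converges much faster than a single model scheme. Neither paper bounds the possible improvement. Narendra, Wang and Chen [3] ask whether additional models improve performance and where they should be placed.

The weight error obeys a degenerate gradient flow, and such flows have been studied for many years. Under persistence of excitation (PE), guaranteed convergence rates are given in [4]–[6]. The closest limitation result that we know is that of Chitour, Mason and Prandi [7], who show that these guarantees have the right order for the *worst* regressor in a PE class. It leaves open what the *best* gain matrix can do with a given regressor. Estimators that extend the regressor dynamically [8] use a different adaptive law and are not considered here.

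In this paper we answer that question for references that are finite sums of sinusoids of frequency at most $\Omega$. We measure the time needed to reduce a small parameter error by an arbitrarily large factor, in the Lyapunov norm of the law, uniformly in the instant at which the error appears. For $m$ inputs and a matched polytope of dimension $d>m$, this time is at least
$$T_\star=\frac{\pi(d-m)}{m\Omega}.$$
Informally, $m$ parameters can be read off at once, and each further group of $m$ costs one Nyquist interval $\pi/\Omega$. We construct examples with equality for every $(d,m)$. Along the way we show that, for any periodic reference that identifies the plant, tuned constant gains give arbitrarily large local exponential rates. The slope of an error curve, which is the measure of speed in [1], therefore does not by itself compare two architectures.

The value of $T_\star$ is suggested by the dimension count for band-limited signals [9]. That count is approximate, and an ill-conditioned gain can amplify the directions it neglects, so we count zeros of minors instead. We also use a matrix form of Spijker's arc length lemma [10], which we prove by the classical extraction of degree-one lossless factors [11]. The construction imitates Kaczmarz's successive projections, using crossings analogous to Landau–Zener transitions.

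Section II formulates the problem. Section III proves the lower bounds, and Section IV constructs the gains. Section V combines them into the main result. Examples and conclusions are given in Sections VI and VII.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, $\sigma_j$ for the $j$-th largest singular value, and $e_j$ for a coordinate vector. A trigonometric polynomial is a finite sum $\sum c_\omega e^{\mathrm i\omega t}$ with real frequencies $\omega$, not necessarily commensurate. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Formulation

Consider the plant and reference model
$$\dot x_p=A_px_p+B_pu,\qquad \dot x_r=A_rx_r+B_rr,$$
with $n$ states and $m$ inputs, where $A_r$ is Hurwitz and $B_r$ has rank $m$. Write $\Theta_p=[A_p\ B_p]$. A *bank* is a set of corner models $\Theta_i=[A_i\ B_i]$, $i=1,\dots,N$. The following assumptions hold throughout.

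**Assumption 1.** For each $i$ there are $K_i,L_i$ with $A_i+B_iK_i=A_r$ and $B_iL_i=B_r$. All convex combinations of the $B_i$ have rank $m$. Moreover, $\Theta_p=\sum w_i^*\Theta_i$ for positive weights that sum to one. △

**Assumption 2.** The reference $r$ is a real trigonometric polynomial with frequencies in a finite set $\mathcal F=-\mathcal F\subset[-\Omega,\Omega]$, where $\Omega>0$. △

The MMRAC scheme of [1] has design parameters $\lambda,\alpha>0$ and $\Gamma\succ0$. With $\Phi=(\phi_1,\phi_2)\in\mathbb R^{n+m}$, it reads
$$
\begin{aligned}
\dot\Phi&=-\lambda\Phi+(x_p,u), & z&=x_p-\lambda\phi_1,\\
\varepsilon_i&=\frac{z-\Theta_i\Phi}{1+\alpha\|\Phi\|^2}, & E&=[\varepsilon_1-\varepsilon_N\ \cdots\ \varepsilon_{N-1}-\varepsilon_N],\\
\dot w&=\Pr\big(-\Gamma E^\top(Ew+\varepsilon_N)\big), & u&=\hat Kx_p+\hat Lr .
\end{aligned}\tag{1}
$$
Here $w\in\mathbb R^{N-1}$, $w_N=1-\sum_{i<N}w_i$, and $\Pr$ keeps the weights in the simplex. The gains $\hat K,\hat L$ solve the matching equations for $\sum w_i\Theta_i$.

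By *steady tracking* we mean the solution, bounded on $\mathbb R$, with $w=w^*$ and $x_p=x_r$. Its regressor $\Phi_*$ has frequencies in $\mathcal F$ and does not depend on the bank, on $\Gamma$, or on $\alpha$.

Let $\mathcal V=\operatorname{span}\{\Theta_i-\Theta_N\}$ and $d=\dim\mathcal V$. By Assumption 1, the columns of every matrix in $\mathcal V$ lie in $\operatorname{Im}B_r$, so $d\le m(n+m)$. We call the bank *full* if equality holds. The selection procedure of [1], applied to a box with the plant in its interior, gives this dimension.

Choose a Frobenius-orthonormal basis $Z_1,\dots,Z_d$ of $\mathcal V$ and a matrix $U$ whose columns are an orthonormal basis of $\operatorname{Im}B_r$. The parameter error $\sum w_i\Theta_i-\Theta_p$ has coordinates $\theta=D\tilde w$, where $\tilde w=w-w^*$ and $D$ has rank $d$. Define
$$R(t)=U^\top[Z_1\Phi_*\ \cdots\ Z_d\Phi_*]\in\mathbb R^{m\times d},\qquad \nu(t)=(1+\alpha\|\Phi_*\|^2)^{-2}.$$

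**Lemma 1.** Suppose that at time $s$ of steady tracking the weights are displaced by a sufficiently small $\tilde w(s)$. Then, for $t\ge s$, the error $\theta$ satisfies a linear equation whose coefficient matrix is uniformly within $O(\|\tilde w(s)\|)$ of that of
$$\dot\theta=-\nu\,GR^\top R\,\theta,\qquad G=D\Gamma D^\top.\tag{2}$$
For a fixed bank, every $G\succ0$ arises from some $\Gamma\succ0$.

*Proof.* The signal $e_z=z-\Theta_p\Phi$ satisfies $\dot e_z=-\lambda e_z$. It vanishes in steady tracking and hence after the displacement. Therefore $\dot{\tilde w}=-\Gamma E^\top E\tilde w$, the quantity $\tilde w^\top\Gamma^{-1}\tilde w$ does not increase, and the projection stays inactive. Multiplying by $D$ gives (2) with $\Phi$ in place of $\Phi_*$.

The feedback gains stay within $O(\|\tilde w(s)\|)$ of their ideal values $K^*,L^*$. Since $A_r$ is Hurwitz, the same bound holds for $x_p-x_r$ and $\Phi-\Phi_*$. For the last claim take $\Gamma=D^\dagger G(D^\dagger)^\top+I-D^\dagger D$. ∎

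The *Lyapunov norm* is given by $\theta^\top G^{-1}\theta=\min\{\tilde w^\top\Gamma^{-1}\tilde w:D\tilde w=\theta\}$. It is the norm that the stability analysis of [1] induces on parameter errors. Write $G=SS^\top$ and $\theta=S\xi$, with $S$ square. The Lyapunov norm becomes $\|\xi\|$, and (2) becomes
$$\dot\xi=-H(t)\xi,\qquad H=\nu M^\top M,\qquad M=RS.\tag{3}$$
Let $\Psi(t,s)$ be the transition matrix of (3), also written $\Psi(I)$ for $I=[s,t]$. Fix $\lambda$ and an arbitrary $\alpha_0>0$. For a given plant, bank and reference, define the *residual* and the *identification time* by
$$\rho(T)=\sup_s\|\Psi(s+T,s)\|,\qquad T_0=\inf\Big\{T>0:\ \inf_{\Gamma\succ0,\ 0<\alpha\le\alpha_0}\rho(T)=0\Big\}.$$

**Remark 1.** If $d\le m$, it can happen that $R^\top R\succeq cI$ for all $t$. Large gains then give $T_0=0$. This is possible for square plants with $N=n+1$, the case that [1] generalizes. From now on, $d>m$. △

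## III. Lower Bounds on the Identification Time

### A. Slowly Varying Directions

An error survives if it follows a slowly varying direction that the regressor hardly sees.

**Lemma 2.** Let $H(t)$ be continuous, real, symmetric and positive semidefinite. Then $\|\Psi(t,s)\|\le1$, and solutions of $\dot\xi=-H\xi$ satisfy $\int_s^t\xi^*H\xi\le\|\xi(s)\|^2/2$. For every $C^1$ function $\psi:[s,t]\to\mathbb C^d$, both $\|\Psi(t,s)^\top\psi(t)-\psi(s)\|$ and $\|\Psi(t,s)\psi(s)-\psi(t)\|$ are at most
$$\int_s^t\|\dot\psi\|+\Big(\int_s^t\psi^*H\psi\Big)^{1/2}.$$

*Proof.* The first claims follow from $\frac{d}{dt}\|\xi\|^2=-2\xi^*H\xi$. Integrating $\frac d{dt}\psi^\top\xi=\dot\psi^\top\xi-\psi^\top H\xi$ for unit $\xi(s)$ and applying Cauchy–Schwarz bounds the first norm. Reversing $H$ in time replaces $\Psi$ by $\Psi^\top$, which bounds the second. ∎

We use the following classical fact [12, Part III, Problem 206.2].

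**(Z)** A nonzero trigonometric polynomial with $J$ terms and frequencies in $[-\sigma,\sigma]$ has at most $\sigma L/\pi+J$ complex zeros, counted with multiplicity, in any vertical strip of width $L$.

**Lemma 3.** Let the matrices $A(\zeta)$, $B(\zeta)$ be holomorphic near a closed disc, with $A$ square. Suppose $\det A$ has $j$ zeros in the disc and none on its boundary. Then the vectors $v$ for which $A^{-1}Bv$ is holomorphic in the disc form a subspace of codimension at most $j$.

*Proof.* Near a zero $\zeta_0$, the local Smith form is $A=U_1\operatorname{diag}((\zeta-\zeta_0)^{j_i})U_2$. Here $U_1,U_2$ are holomorphic and invertible, and $\sum j_i$ is the order of the zero. There is no pole at $\zeta_0$ exactly when the $i$-th entry of $U_1^{-1}Bv$ vanishes to order $j_i$ for each $i$. ∎

### B. An Explicit Bound

**Theorem 1.** For every bank and all $\Gamma,\lambda,\alpha$,
$$\rho(T)\ge1-\frac{m\Omega T}{d-m}=1-\frac{\pi T}{T_\star}.$$

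*Proof.* We first bound the length of a rational curve of subspaces. Let $\Lambda(\zeta)$ be a family of $p$-planes in $\mathbb C^d$ whose Plücker vector $b(\zeta)$ is a nowhere vanishing polynomial of degree $\kappa$. The leading coefficient defines $\Lambda(\infty)$. Let $\Pi$ be the orthogonal projection onto $\Lambda(e^{\mathrm i\vartheta})^\perp$. We claim that
$$\int_0^{2\pi}\|(\partial_\vartheta\Pi)\Pi\|_*\,d\vartheta\le\pi\kappa.\tag{4}$$

This is clear for $\kappa=0$. For $\kappa\ge1$, the polynomial $\zeta^\kappa b(1/\bar\zeta)^*b(\zeta)$ has winding number $\kappa$ on the unit circle, so it has a zero inside. Automorphisms of the disc preserve both sides of (4) and commute with $\zeta\mapsto1/\bar\zeta$. We may therefore take this zero to be $0$. The Plücker vectors of $\Lambda(0)$ and $\Lambda(\infty)$ are then orthogonal, so some unit vector $a\in\Lambda(\infty)$ is orthogonal to $\Lambda(0)$.

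Split $b=b_1+b_2$, with $b_1\in\bigwedge^pa^\perp$ and $b_2\in a\wedge\bigwedge^{p-1}a^\perp$. Then $\deg b_1<\kappa$ and $b_2(0)=0$. The matrix $V=I+(\zeta^{-1}-1)aa^*$ is unitary on the circle, and $V\Lambda$ has Plücker vector $b_1+b_2/\zeta$, of degree less than $\kappa$. Its projection $\Pi_1=V\Pi V^*$ satisfies
$$(\partial_\vartheta\Pi)\Pi=V^*(\partial_\vartheta\Pi_1)\Pi_1V+\mathrm i(I-\Pi)aa^*\Pi.$$
The last term has nuclear norm at most $1/2$, so (4) follows by induction.

Now suppose that $M\not\equiv0$ has period $2\pi/\omega$ and generic rank $p\le m$. In the variable $\zeta=e^{\mathrm i\omega t}$, after common factors are removed, its row space extends to such a family with $\kappa\le2p\Omega/\omega$. The projection $\Pi(t)$ is real and $M\Pi=0$. By (4), the time average of $\|\dot\Pi\Pi\|_*$ is at most $p\Omega$. Hence some $s$ in the first period has $\int_s^{s+T}\|\dot\Pi\Pi\|_*\le p\Omega T$.

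Solve $\dot Y=\dot\Pi Y$ from an orthonormal basis $Y(s)$ of $\operatorname{Im}\Pi(s)$. Since $\Pi\dot\Pi=\dot\Pi(I-\Pi)$, the matrix $Y(t)$ remains an orthonormal basis of $\operatorname{Im}\Pi(t)$. Thus $HY=0$ and
$$\frac d{dt}\operatorname{tr}\big(Y(t)^\top\Psi(t,s)Y(s)\big)\ge-\|\dot\Pi\Pi\|_*.$$
Integration gives $(d-p)\|\Psi(s+T,s)\|\ge d-p-p\Omega T$, which implies the bound. Periodicity of $\nu$ was not used, and the case $M\equiv0$ is trivial.

For general $M$ and $\delta>0$, Dirichlet's approximation theorem gives $P\ge T$ such that $\omega P$ is within $\delta$ of $2\pi\mathbb Z$ for all $\omega\in\mathcal F$. Round the frequencies to multiples of $2\pi/P$. This changes $\Omega$, and $M$ on $[0,2P]$, by $O(\delta)$. It therefore changes $\Psi(s+T,s)$ by $O(\delta)$ for $s\in[0,P]$. Apply the periodic case and let $\delta\to0$. ∎

### C. The Threshold

Theorem 1 gives $T_0\ge T_\star/\pi$. The next result removes the factor $\pi$.

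**Theorem 2.** Fix $\mathcal F$, $d>m$, $\nu_0>0$ and $T<T_\star$. There is $c>0$ such that $\rho(T)\ge c$ for every real $m\times d$ trigonometric polynomial $M$ with frequencies in $\mathcal F$ and every continuous $\nu$ with $\nu_0\le\nu\le1$.

*Proof.* Suppose instead that $\rho(T)\to0$ along a sequence $(M_k,\nu_k)$. Let $a_{k,j}$ be the largest modulus of a coefficient of a $j\times j$ minor of $M_k$. Set $a_{k,0}=1$ and $a_k=\max_ja_{k,j}$. Pass to a subsequence on which all ratios $a_{k,j}/a_k$ converge, and let $p$ be the smallest index with a positive limit.

If $p=0$, the $M_k$ are uniformly bounded, so $\rho(T)$ is bounded away from zero. Hence $1\le p\le m$. The frequencies of all minors lie in a fixed finite set. After taking a subsequence and permuting rows and columns, we may write
$$M_k=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad \frac{\det M_{11}}{a_k}\to f\not\equiv0,$$
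with $M_{11}$ of size $p\times p$ and locally uniform convergence on $\mathbb C$.

The frequencies of $f$ lie in $[-p\Omega,p\Omega]$, and $p\Omega T/\pi<d-m\le d-p$. By (Z) and averaging over $s$, some interval $I=[s,s+T]$ contains fewer than $d-p$ zeros of $f$.

For an interval $J\subset I$ of positive length, define
$$\operatorname{def}(J)=d-p-\operatorname{rank}\lim_k\Psi_k(J),$$
with all limits taken along one free ultrafilter. We establish three properties.

*(a) The defect is nonnegative.* Wherever $f(t)\neq0$,
$$\sigma_p(M_k(t))=\frac{\|\bigwedge^pM_k(t)\|}{\|\bigwedge^{p-1}M_k(t)\|}\ge c\,\frac{|\det M_{11}(t)|}{a_{k,p-1}}\to\infty.$$
The trace of $H_k$ on any subspace of dimension $d-p+1$ is at least $\nu_0\sigma_p^2$. Volumes of that dimension therefore contract:
$$\big\|\textstyle\bigwedge^{d-p+1}\Psi_k(J)\big\|\le\exp\big(-\nu_0\int_J\sigma_p^2\big)\to0.$$

*(b) If $f$ vanishes to order $j\ge0$ at $t_0$, then $\operatorname{def}(J)\le j$ for all $J$ in some neighborhood of $t_0$.* Take a closed disc about $t_0$ containing no other zero of $f$. For large $k$, $\det M_{11}$ has $j$ zeros inside and modulus at least $ca_k$ on the boundary. By Lemma 3, the function
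$$\psi=(-M_{11}^{-1}M_{12}v,\ v)$$
is holomorphic in the disc for all $v$ in a subspace of dimension at least $d-p-j$.

Up to sign, the entries of $M_{11}^{-1}M_{12}$ and $M_{22}-M_{21}M_{11}^{-1}M_{12}$ are minors of $M_k$ divided by $\det M_{11}$. They are thus bounded on the boundary, uniformly in $k$. Cauchy's estimates bound $\psi$, $\dot\psi$ and $M_k\psi$ by $c\|v\|$ on the disc of half the radius. For $J=[t_1,t_2]$ in a small neighborhood of $t_0$, independent of $k$, Lemma 2 now gives
$$\|\Psi_k(J)\psi(t_1)\|\ge\|v\|/2\ge c\|\psi(t_1)\|.$$
So at least $d-p-j$ singular values of $\Psi_k(J)$ stay bounded away from zero.

*(c) If $J\cap J'$ has positive length, then $\operatorname{def}(J\cup J')\le\operatorname{def}(J)+\operatorname{def}(J')$.* This follows from (a) and the Frobenius inequality
$$\operatorname{rank}XYZ\ge\operatorname{rank}XY+\operatorname{rank}YZ-\operatorname{rank}Y.$$

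Cover $I$ by finitely many overlapping intervals from (b) with distinct centers. By (c), $\operatorname{def}(I)$ is at most the number of zeros of $f$ in $I$, which is less than $d-p$. Thus $\lim_k\Psi_k(I)\ne0$, a contradiction. ∎

### D. Polytopes of Large Dimension

The constant in Theorem 2 is not explicit. When $d/m$ is large, some error is almost unchanged until nearly $T_\star$, and this holds in every norm.

**Theorem 3.** Let $0<\gamma<1$, $T=(1-\gamma)\pi d/(m\Omega)$, and
$$\delta=750\,m\sqrt d\,\gamma^{-2}e^{-\gamma^2d/(10m)}.$$
For every bank and all $\Gamma,\lambda,\alpha$, there is $s$ such that $\Psi(s+T,s)$ has norm at least $1-\delta$ and an eigenvalue within $2d\delta$ of $1$.

*Proof.* We may assume that $M$ has generic rank $p\ge1$. Let $A$ consist of $p$ generically independent rows of $M$, and let $X\in\mathbb C^{d\times p}$ be standard complex Gaussian. The meromorphic matrix $\Pi(\zeta)=X(AX)^{-1}A$ satisfies $M(I-\Pi)=0$.

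Where $A(\zeta)$ has rank $p$, a unitary change of coordinates gives $\|\Pi\|\le1+\|X_2X_1^{-1}\|$, with independent Gaussian blocks of sizes $(d-p)\times p$ and $p\times p$. The norm of each column of $X_1^{-1}$ is distributed as the reciprocal modulus of a standard complex Gaussian, whose mean is $\sqrt\pi$. Hence
$$\mathbb E\|\Pi(\zeta)\|\le1+p\sqrt{\pi(d-p)}\le3m\sqrt d.$$

Put $\beta=1+\gamma/4$ and take $s$ uniform in $[0,L]$. Consider the disc with center $s+T/2$ and radius $\beta T/2$. Let $j$ be the number of zeros of $\det AX$ in it, and let $b$ be the mean of $\|\Pi\|$ on its boundary. Almost surely no zero lies on the boundary. By (Z), $\mathbb Ej\le\beta(1-\gamma)d+o(1)$ as $L\to\infty$. Two applications of Markov's inequality give $(X,s)$ with
$$j\le\beta^2(1-\gamma)d\le(1-\gamma/2)d,\qquad b\le6m\sqrt d\,\frac{\beta}{\beta-1}.$$

Let $q=\lceil\gamma d/(2m)\rceil-1$, so that $j+mq<d$. By Lemma 3, there is a unit vector $v$ for which $(AX)^{-1}Av$ is holomorphic in the disc and vanishes to order $q$ at its center. After rescaling the disc to the unit disc, the Taylor coefficients of $h=\Pi v$ have norm at most $b$. On $[s,s+T]$ it follows that
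$$\|h\|\le\delta_0,\qquad\int\|\dot h\|\le2\delta_0,\qquad\delta_0=b\,\beta^{-q}\frac\beta{\beta-1}.$$
Lemma 2 with $\psi=v-h$ gives $\|\Psi v-v\|\le4\delta_0$. Since $\beta/(\beta-1)\le5/\gamma$ and $\ln\beta\ge\gamma/5$, we have $4\delta_0\le\delta$.

Finally, Davies and Simon [13] prove that a $d\times d$ contraction without the eigenvalue $1$ satisfies
$$\|(I-\Psi)^{-1}\|\le\frac{\cot(\pi/(4d))}{\operatorname{dist}(1,\operatorname{spec}\Psi)}.$$
Since $\cot(\pi/(4d))\le2d$, this gives the eigenvalue. ∎

**Remark 2.** For full banks, $d/m=n+m$. For fixed $\gamma$, the quantity $d\delta$ is then exponentially small in $n+m$, whatever the number of inputs. △

## IV. Adaptation Gain Selection

### A. A Single Crossing

We give $p$ directions a very large gain and use the instants at which they lose rank. At such an instant, a slow direction with a small gain is left unchanged, while one with a large gain has its sign reversed. An intermediate gain erases it.

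Let $F=\operatorname{diag}(f_1,\dots,f_p)F_0$ and $C\in\mathbb R^{p\times q}$, where $f_i$, $F_0$ and $C$ are real analytic on $I=[t_-,t_+]$ and $F_0$ is invertible. Let $Q(t)\succ0$ be continuous. For $\epsilon>0$ and $g\in(0,\infty)^q$, consider $\dot\xi=-H\xi$ with $\xi=(y,\eta)\in\mathbb R^p\times\mathbb R^q$ and
$$H=\epsilon^{-3}W^\top QW,\qquad W=[\,F\ \ \ \epsilon C\operatorname{diag}(g)\,].\tag{5}$$
We call $t_0$ a *crossing of type $l$* if it is a simple zero of $f_1\cdots f_p$, say of $f_i$, and row $i$ of $C(t_0)$ is $e_l^\top$. Below, $O(\epsilon)$ is uniform for $g$ in compact sets, and $c$ is independent of $g$ and $\epsilon$.

**Lemma 4.** If $\det F$ has no zero in $I$, then $\Psi(I)=\operatorname{diag}(0,I_q)+O(\epsilon)$. If its only zero is an interior crossing of type $l$, then
$$\Psi(I)=\operatorname{diag}\big(0,\ I_q-(1-\tau)e_le_l^\top\big)+O(\epsilon),$$
where the diagonal entry $\tau=\Psi(I)_{p+l,p+l}$ is continuous in $g$ and satisfies
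$$\tau\ge1-cg_l,\qquad \tau\le-1+cg_l^{-3/2}+O(\epsilon).\tag{6}$$

*Proof.* Near $t_+$ the matrix $F$ is invertible. There, solutions of norm at most one satisfy
$$\tfrac d{dt}\|y\|\le-c\epsilon^{-3}\|y\|+O(\epsilon^{-2}).$$
Hence the first $p$ rows of $\Psi(I)$ are $O(\epsilon)$. By time reversal, so are the first $p$ columns.

For $j\ne l$, or for all $j$ if there is no crossing, $F^{-1}Ce_j$ is analytic on $I$. The function $\psi_j=(-\epsilon g_jF^{-1}Ce_j,\ e_j)$ satisfies $W\psi_j=0$. By Lemma 2, row and column $p+j$ of $\Psi(I)$ agree with those of the identity up to $O(\epsilon)$.

It remains to prove (6). Take $t_0=0$, $h=\epsilon g_l$ and $v(t)=tF^{-1}Ce_l$. The function $v$ is analytic and $v(0)\neq0$.

For the first inequality, apply Lemma 2 on three subintervals. Where $|t|\ge\epsilon$, use $\psi=(-hv/t,e_l)\in\operatorname{Ker}W$. Its variation and its distance from $(0,e_l)$ are at most $ch/\epsilon=cg_l$. Where $|t|\le\epsilon$, use $\psi=(0,e_l)$, for which $\int\psi^\top H\psi\le c\epsilon^{-2}h^2=cg_l^2$. Composing the three contractions gives $\tau\ge1-cg_l$.

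For the second inequality, let $\chi(t)$ be the unit vector along $(-hv(t),te_l)$, and put $\ell(t)=\sqrt{t^2+h^2}$. Then
$$W\chi=0,\qquad \|\dot\chi\|\le ch/\ell^2,\qquad \chi(t_\pm)=\pm(0,e_l)+O(\epsilon).$$

The matrix $W_l=[F\ \ hCe_l]$ has $\sigma_p(W_l)\ge c\ell$. To see this, let $a$ be a unit vector. Then
$$\|a^\top F\|^2\ge c\Big(t^2a_i^2+\sum_{j\ne i}a_j^2\Big).$$
This is bounded below unless $t$ is near $0$ and $a$ is near $\pm e_i$. In that case $|a^\top Ce_l|\ge1/2$, which supplies the term $h^2$.

Let $\xi$ be the solution with $\xi(t_-)=\chi(t_-)$, and put $\bar\xi=\xi-\sum_{j\ne l}\eta_j\psi_j$. The vectors $\bar\xi$, $\chi$ and $\dot\chi$ lie in the space of the coordinates $(y,\eta_l)$. In that space, $\chi$ spans $\operatorname{Ker}W_l$ and $W_l\bar\xi=W\xi$. Since $\dot\chi\perp\chi$,
$$\Big|\frac d{dt}\chi^\top\xi\Big|=|\dot\chi^\top\xi|\le\frac{ch}{\ell^3}\|W\xi\|+O(\epsilon)\frac h{\ell^2}.$$
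Lemma 2 gives $\int\|W\xi\|^2\le c\epsilon^3$. Also $\int h^2\ell^{-6}\le ch^{-3}$ and $\int h\ell^{-2}\le\pi$. By Cauchy–Schwarz,
$$\chi(t_+)^\top\xi(t_+)\ge1-cg_l^{-3/2}-O(\epsilon).$$
The left side equals $-\tau+O(\epsilon)$. ∎

### B. Identification in a Prescribed Window

We say that the reference *identifies the plant* if $R(t)\theta\equiv0$ implies $\theta=0$. This holds whenever $\Phi_*$ is PE.

**Theorem 4.** Fix the plant, the bank, $\lambda$, $\alpha$, and a reference that identifies the plant. For every compact interval $I$ of positive length, $\inf_{\Gamma\succ0}\|\Psi(I)\|=0$.

*Proof.* Let $p$ be the generic rank of $R$. Let $A$ consist of $p$ generically independent rows $a_1,\dots,a_p$, so that $R=JA$ with $J$ meromorphic. Choose $\kappa_i\ge0$ with maximal sum such that the derivatives $a_i^{(j)}$, $0\le j\le\kappa_i$, are independent over the meromorphic functions. Stack them into a matrix $Y$. By maximality, $\dot Y=\Xi Y$ with $\Xi$ meromorphic.

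Take an interior point $t_0$ of $I$ at which $Y$ has full row rank and $\Xi,J$ are analytic. Near $t_0$, the row space of $Y$ is constant and contains the rows of $R$. Since $R$ is analytic and the reference identifies the plant, this space is $\mathbb R^d$. Hence $q:=\sum\kappa_i=d-p$. Moreover, $\nu R^\top R=A^\top QA$ with $Q=\nu J^\top J\succ0$, because $J$ contains an identity block.

Choose distinct interior points $t_1,\dots,t_q$ of a short interval $I'\subset I$ around $t_0$. Assign $\kappa_i$ of them to row $i$, and write $i(l)$ for the row of $t_l$. Let $f_i$ be the monic polynomial whose roots are the points assigned to $i$. Newton's interpolation formula gives
$$a_i(t)=\tilde a_i(t)+f_i(t)b_i(t).$$
Here $\tilde a_i(t)$ lies in the span of the values of $a_i$ at those points, and $b_i(t)$ is a divided difference of order $\kappa_i$.

As $I'$ shrinks, divided differences of order $j$ tend uniformly to $a_i^{(j)}(t_0)/j!$. Thus, for short $I'$ and all $t\in I'$, the $q$ rows $a_{i(l)}(t_l)$ and the $p$ rows $b_i(t)$ form a basis of $\mathbb R^d$.

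Choose an invertible $S_0$ with $a_{i(l)}(t_l)S_0=(0,e_l^\top)$ for all $l$. Then $AS_0=[F\ C]$, where $F=\operatorname{diag}(f_i)F_0$ with $F_0$ invertible on $I'$, and $t_l$ is a crossing of type $l$. The gain $G=SS^\top$ with
$$S=\epsilon^{-3/2}S_0\operatorname{diag}(I_p,\epsilon g_1,\dots,\epsilon g_q)$$
turns (3) into (5). If $q=0$, Lemma 4 finishes the proof.

Otherwise, divide $I'$ into $q$ intervals with one interior crossing each, and let $\tau_l(g)$ be the corresponding entries from Lemma 4. By (6), there are $0<g_-<g_+$ with the following property for all small $\epsilon$. On the cube $[g_-,g_+]^q$, the function $\tau_l$ is positive where $g_l=g_-$ and negative where $g_l=g_+$. The Poincaré–Miranda theorem [14] states that continuous functions with these boundary signs have a common zero. At that zero,
$$\Psi(I')=\prod_l\operatorname{diag}(0,I_q-e_le_l^\top)+O(\epsilon)=O(\epsilon).$$
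Finally, $\|\Psi(I)\|\le\|\Psi(I')\|$, and Lemma 1 realizes $G$ by some $\Gamma$. ∎

**Corollary 1.** Suppose the reference is periodic and identifies the plant. For every $\mu>0$ there is a constant $\Gamma$ such that, after any sufficiently small displacement of the weights from steady tracking, the nonlinear loop (1) satisfies
$$\|\theta(t)\|\le c\,e^{-\mu(t-s)}\|\theta(s)\|.$$
If all $B_i$ are equal, one pair $(\Gamma,\alpha)$ does this for every plant in the relative interior of the polytope.

*Proof.* Let $P$ be the period. Theorem 4 gives $\|\Psi(P,0)\|<e^{-\mu P}/2$. By Lemma 1, small displacements contract by $e^{-\mu P}$ on each interval $[kP,(k+1)P]$ after time $s$.

If all $B_i$ are equal, $R$ involves only the filtered signal $x_r$ and does not depend on the plant. Carry out the construction with $\nu\equiv1$. Then take $\alpha$ so small that $\nu$ is sufficiently close to $1$ for all plants in the compact polytope. ∎

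**Remark 3.** These gains are large and ill-conditioned. They depend on the reference and, when $B_p$ is uncertain, on the plant. The constant $c$ and the allowed displacement depend on $\mu$. The construction shows what no lower bound can exclude, and we make no claim about its robustness to noise. △

## V. The Optimal Identification Time

We can now state the main result.

**Theorem 5.** Let Assumptions 1 and 2 hold with $d>m$. Then
$$T_0\ge T_\star=\frac{\pi(d-m)}{m\Omega}.$$
More precisely, fix the plant, the reference, $\lambda$, $d$ and $T<T_\star$. Then $\rho(T)$ has a positive lower bound independent of $N$, of the corner locations, of $\Gamma$, and of $\alpha\le\alpha_0$.

If $(A_r,B_r)$ is controllable, there is a reference satisfying Assumption 2 with $T_0=T_\star$ in each of the following cases:

(i) every full bank, where $T_\star=\pi(n+m-1)/\Omega$;

(ii) every bank with all $B_i$ equal and $d=mn$, $n\ge2$, where $T_\star=\pi(n-1)/\Omega$;

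(iii) a suitable bank of $d+1$ models around any given matched plant, for every $d$ with $m<d\le n+2m-2$.

In case (i), the same time is achieved by the single model estimator
$$\dot{\hat\Theta}=\frac{(z-\hat\Theta\Phi)\Phi^\top G_0}{(1+\alpha\|\Phi\|^2)^2},\qquad \hat\Theta\in\Theta_p+\mathcal V,\tag{7}$$
with constant gains $G_0\succ0$.

*Proof.* The lower bound is Theorem 2 with $\nu_0=(1+\alpha_0\sup_t\|\Phi_*\|^2)^{-2}$.

For the constructions, take any symmetric set of $k\le n+m$ distinct frequencies $\omega_j$. The system $\dot x_r=A_rx_r+B_rr$, $\dot r=v$, with input $v$, is controllable. Place $k$ of its poles at the $\mathrm i\omega_j$ and the others at negative real numbers. Choose a real solution that excites exactly the imaginary modes. Then $(x_r,r)=\sum v_je^{\mathrm i\omega_jt}$ with independent vectors $v_j$, and
$$\Phi_*=\begin{bmatrix}I&0\\K^*&L^*\end{bmatrix}\sum_j\frac{v_je^{\mathrm i\omega_jt}}{\lambda+\mathrm i\omega_j}.$$
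Since $L^*$ is invertible, the components of $\Phi_*$ span all real trigonometric polynomials with these frequencies.

*Case (i).* Take $k=n+m$ and $\omega_j=-\Omega+2\Omega j/(k-1)$ for $0\le j<k$. Then $\Phi_*(t+T_\star)=\pm\Phi_*(t)$, so $H$ has period $T_\star$.

Write the parameter error as $UX$ with $X\in\mathbb R^{m\times k}$, and take $G=I_m\otimes G_0$. Equation (2) becomes $\dot X=-\nu X\Phi_*\Phi_*^\top G_0$, which is also the linearized error equation of (7). Given $T>T_\star$, apply the proof of Theorem 4 to the single row $\Phi_*^\top$ and an interval $I$ of length $T-T_\star$. Every window of length $T$ contains a translate of $I$ by a multiple of $T_\star$. Hence $\rho(T)\le\|\Psi(I)\|$, which can be made arbitrarily small.

*Case (ii).* Take $k=n$ equally spaced frequencies in the same way, and place the poles of $(A_r,B_r)$ itself. The components of $\phi_1$ are then independent. Repeat the argument with $\phi_1$ as the regressor.

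*Case (iii).* Put $q=d-m$ and $\Delta=\pi/(m\Omega)$, so that $T_\star=q\Delta$. Use the frequencies
$$\{2\Omega j/q:\ j\in\mathbb Z,\ |j|\le q/2\}\cup\{\pm\Omega\},$$
of which there are at most $q+2\le n+m$.

For $j\in\mathbb Z/q\mathbb Z$, let $h_j$ be the standard trigonometric interpolant of period $q\pi/\Omega$ with
$$h_j(k\pi/\Omega)=\begin{cases}1,&j\equiv km\pmod q,\\0,&\text{otherwise},\end{cases}\qquad k\in\mathbb Z.$$
For even $q$, its term of frequency $\Omega$ is taken to be a multiple of $\cos\Omega t$. Uniqueness of the interpolant gives $h_j(t+\pi/\Omega)=h_{j-m}(t)$. For $0\le i<m$, set
$$F=\operatorname{diag}\big(\sin\Omega(t-i\Delta)\big),\qquad C_{ij}=h_{j-i}(t-i\Delta).$$

The real zeros of $\det F$ are the points $l\Delta$, $l\in\mathbb Z$, and $l\Delta$ is a crossing of type $l$ modulo $q$. In particular, the $d$ columns of $[F\ C]$ are independent functions. Write column $j$ as $X_j\Phi_*$. As the bank, take the vertices of a small $d$-simplex in $\Theta_p+\operatorname{span}\{UX_j\}$ centered at $\Theta_p$. It satisfies Assumption 1, and $RS_0=[F\ C]$ for an invertible $S_0$.

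Consider first $\nu\equiv1$, and use (5) with $Q=I$ and all $g_j$ equal. A time shift by $\Delta$ permutes the rows of $[F\ C]$, permutes the columns of $F$ up to sign, and shifts the columns of $C$ cyclically. Given $T>T_\star$, fix $0<\delta<\min\{\Delta,T-T_\star\}/2$. By this symmetry, all intervals $[l\Delta-\delta,l\Delta+\delta]$ have the same $\tau$. By (6) and the intermediate value theorem, a common value of the $g_j$ in a fixed compact interval makes $\tau=0$.

Every window of length $T$ contains $q$ consecutive intervals of this kind, one of each type. Applying Lemma 4 to them and to the gaps between them gives $\rho(T)=O(\epsilon)$. For fixed $\epsilon$, we have $\nu\to1$ uniformly as $\alpha\to0$. The bound therefore persists for small $\alpha>0$. ∎

Since $n$ may be chosen freely in (iii), the lower bound is sharp for every pair $d>m\ge1$.

## VI. Examples

Consider first a scalar plant with both parameters unknown and $r=\sin\Omega t$. Then $m=1$ and $d=2$. The two components of $\Phi_*$ are independent, and $H$ has period $\pi/\Omega$. Theorems 2 and 4 give $T_0=\pi/\Omega$ for every bank. A constant gain can remove all but an arbitrarily small fraction of the error in each half period. On a shorter horizon, no choice of corner models achieves this for all starting times.

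Next take the dimensions and bandwidth of the simulation in [1], namely $n=3$, $m=2$ and $\Omega=2$ rad/s.

| Matched bank | $d$ | Lower bound on the halving time (Theorem 1) | $T_\star$ |
|---|---|---|---|
| Five affinely independent models | 4 | $0.25$ s | $\pi/2$ s |
| $B_p$ known, all matched parameters of $A_p$ unknown | 6 | $0.5$ s | $\pi$ s |
| Full bank, any $N$ | 10 | $1$ s | $2\pi$ s |

For a controllable reference model, the three values of $T_\star$ are attained through cases (iii), (ii) and (i) of Theorem 5, respectively. The last is attained by the single model law (7) with the frequencies $0,\pm1,\pm2$.

## VII. Conclusions

In this article we found the optimal identification time of MMRAC with blending, for small errors about steady tracking of a finite sum of sinusoids. In the Lyapunov norm, the lower bound $\pi(d-m)/(m\Omega)$ is sharp for all $d>m$, and the corner models enter it only through the dimension of their polytope. For full polytopes and a controllable reference model, a tuned single model gradient law reaches the same limit. Blending can lower the limit only by encoding prior knowledge that reduces the dimension. For periodic references that identify the plant, the local exponential rate can nevertheless be made arbitrarily large.

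Our lower bounds concern the parameter error. Corresponding limits for the tracking error, for large transients, and for noisy measurements remain to be determined.
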